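# THE EXACT OPTIMAL HARVEST OF A LOGISTIC AGE-DEPENDENT POPULATION WITH FREE RECRUITMENT

Claude

*Autonomous unpublished manuscript*

We determine the supremum of the long-run yield of a separable age-dependent population over all age-selective, time-dependent harvests, when recruitment is unrestricted and costs nothing. Natural mortality and price depend on age, and the crowding mortality belongs to a class of concave functions containing $P^\theta$, $0<\theta\le1$. The supremum is explicit. It is approached by even-aged rotations with an age-independent bang-bang effort. It bounds the yield of every self-renewing population and is the limit of the optimal yield at high fertility. For these power laws, no stationary harvest reaches 65% of it. The formula can fail for every $\theta>1$. For linear crowding we also treat discounting and mixtures of species, under a sharp monotonicity condition.

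**Keywords:** population dynamics, separable model, optimal harvesting, maximum sustainable yield, even-aged rotation, bang-bang control

## 1. Introduction

Let $p(a,t)$ be the age density of a population at time $t>0$, and let $a_\dagger<+\infty$ be the maximal age. We study the system

$$
\begin{cases}
p_t+p_a+\mu(a)p+\Phi\big(P(t)\big)p=-u(a,t)p,\\
p(0,t)=b(t),\qquad p(a,0)=p_0(a),\\
P(t)=\displaystyle\int_0^{a_\dagger}p(a,t)\,\mathrm da .
\end{cases}\tag{1}
$$

Here $\mu$ is the natural mortality, $\Phi(P)$ is the crowding mortality of Gurtin and MacCamy (1979), $u\ge0$ is the effort and $b\ge0$ is the recruitment. If an individual of age $a$ has the price $w(a)$, the harvest up to time $T$ is worth

$$Y(T)=\int_0^T\!\!\int_0^{a_\dagger}w(a)u(a,t)p(a,t)\,\mathrm da\,\mathrm dt .$$

Recruitment is *free* if $b$ can be chosen at will and at no cost. The population is *self-renewing*, with fertility $\beta$, if

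$$b(t)\le\int_0^{a_\dagger}\beta(a)p(a,t)\,\mathrm da .\tag{2}$$

Any surplus in (2) is removed at birth.

Our hypotheses on the dynamics are:

(H1) $\mu\in L^1_{\rm loc}([0,a_\dagger))$, $\mu\ge0$, $\int_0^{a_\dagger}\mu=+\infty$;

(H2) $\beta,p_0\in L^\infty(0,a_\dagger)$, $\beta\ge0$, $\int_0^{a_\dagger}\beta>0$, $p_0>0$ a.e.;

(H3a) $\Phi$ is continuous and concave on $[0,+\infty)$, positive and $C^1$ on $(0,+\infty)$, $\Phi(0)=0$, and
$$\tau(P):=\int_P^{\infty}\frac{\mathrm dx}{x\Phi(x)}<+\infty,\qquad P>0;$$

(H3b) $P\Phi'(P)\tau(P)\le1$ for $P>0$.

By (H3a), $\Phi$ is unbounded and strictly increasing. Condition (H3b) holds if the elasticity $\gamma(P)=P\Phi'(P)/\Phi(P)$ is nondecreasing, since then $\Phi(x)\ge\Phi(P)(x/P)^{\gamma(P)}$ for $x\ge P$. Thus the logistic law $\Phi(P)=P$ is admitted, and so is every finite positive combination of powers $P^\theta$ with $0<\theta\le1$.

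Put $l(a)=\exp(-\int_0^a\mu)$. A single cohort of $M$ newborns, left alone, has the size $N_M(a)$ given by

$$N_M'=-\big(\mu+\Phi(N_M)\big)N_M,\qquad N_M(0)=M.$$

Since $(\tau(N_M))'\ge1$, these functions increase, as $M\to\infty$, to a finite solution $N$ on $(0,a_\dagger)$, with

$$\tau\big(N(a)\big)\ge a .\tag{3}$$

We call $N$ the *self-thinning curve*. It decreases strictly from $N(0+)=+\infty$ to $N(a_\dagger)=0$. For $\Phi(P)=P^\theta$,

$$N(a)=l(a)\Big(\theta\int_0^a l^\theta\Big)^{-1/\theta}.\tag{4}$$

For the price we assume

(H4) $w\in C([0,a_\dagger])$, $w\ge0$, $w\not\equiv0$, and $w(a)N(a)/a\to0$ as $a\to0^+$.

In the logistic case the last condition reads $w(a)=o(a^2)$.

We also want to allow harvests concentrated at single ages or times. Label each individual by its birth time $s>-a_\dagger$ and by the age $A\in[\max\{0,-s\},a_\dagger]$ at which it will be harvested if still alive. The value $A=a_\dagger$ means that it is never harvested. A *regime* consists of a measure $\nu\ge0$ on these labels, finite on bounded sets, and a function $P$ such that

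$$P(t)=\int_{\{s\le t<s+A\}}S(s,t)\,\mathrm d\nu,\qquad
S(s,t)=\frac{l(t-s)}{l(s_+-s)}\exp\Big(-\int_{s_+}^t\Phi(P)\Big),$$

where $s_+=\max\{s,0\}$. The marginal of $\nu$ on $s<0$ is $p_0(-s)\,\mathrm ds$, and its marginal on $s\ge0$ is the recruitment. For each $\nu$ such a $P$ exists, by the Schauder–Tychonoff theorem applied to $t\mapsto\int_0^t\Phi(P)$. The harvest and the long-run yield are

$$Y(T)=\int_{\{s+A\le T\}}w(A)S(s,s+A)\,\mathrm d\nu,\qquad \bar Y=\liminf_{T\to\infty}\frac{Y(T)}T .$$

A solution to (1) gives a regime with the same $P$ and $Y$: let $A$ have the hazard rate $u(a,s+a)$ and integrate along characteristics. A regime is self-renewing if its recruitment has a density $b$ satisfying (2). Our problem is

(P) Maximize $\bar Y$ over all regimes.

We prove that, under (H1)–(H4), the supremum in (P) is

$$\lambda=\max_{0<A<a_\dagger}\frac{w(A)N(A)}{A}.\tag{5}$$

In particular, for the logistic law,

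$$\lambda=\max_A\frac{w(A)l(A)}{A\int_0^Al}.$$

The starting point of this work is (Aniţa, 1998; 2000). There the effort depends only on time, so that separability (Busenberg and Iannelli, 1985) reduces the problem to a scalar equation. Aniţa (2000) approximates the optimum by efforts with one open and one closed season per period. That reduction is lost for an age-selective effort. We find that, with free recruitment, such seasonal efforts nevertheless approach the optimum over *all* selective harvests.

For selective harvesting, the classical results describe the best stationary policy, which uses at most two ages (Beddington and Taylor, 1973; Reed, 1980). Time-dependent problems were studied by Gurtin and Murphy (1981), Brokate (1985), and Murphy and Smith (1990). Recent work treats optimality systems and stationary optimization (Yu *et al.*, 2026; Wang and Yu, 2026). Periodic fishing is known to be advantageous in some models where the selectivity of the gear is prescribed (Clark *et al.*, 1973; Tahvonen, 2009; Belyakov and Veliov, 2014). Here selectivity is unrestricted, and the cycles are caused by crowding.

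Formula (5) has the form of the rotation rule of Faustmann (1849), which Mitra and Wan (1986) justified for trees occupying separate plots. For interacting cohorts, even-aged and uneven-aged management have mostly been compared numerically (Getz and Haight, 1989). We know of no earlier global solution to the nonconcave problem (P).

Section 2 proves the upper bound and Section 3 shows that rotations approach it. Section 4 compares them with stationary harvests and examines the role of (H3). Section 5 treats discounting and several species.

## 2. An Upper Bound for the Harvest

Hypotheses (H1)–(H4) are assumed unless stated otherwise.

**Theorem 1.** *For every regime and every $T>0$,*

$$Y(T)\le\lambda T+\|w\|_\infty\|p_0\|_{L^1}.$$

The proof measures each cohort as a fraction of the self-thinning curve. This is the idea of the stand density index in forestry (Reineke, 1933), which is also summed over size classes in empirical work (Long and Daniel, 1990).

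The function $Z=l/N$ satisfies $Z'=\Phi(N)Z$ and $Z(0+)=0$. It is increasing, bounded and absolutely continuous on $[0,a_\dagger]$. For $s\ge0$ put

$$x(s,t)=Z(t-s)\exp\Big(-\int_s^t\Phi(P)\Big).$$

Then $S(s,t)=N(t-s)x(s,t)$ for $t>s$, $x(s,s)=0$, and

$$\partial_tx=\big(\Phi(N(t-s))-\Phi(P(t))\big)x .$$

Let $\xi_t$ be the image of the measure $x(s,t)\mathbf 1_{\{0\le s<t<s+A\}}\nu$ under $(s,A)\mapsto t-s$. We call $\xi_t$ the *relative density* and denote its total mass by $X(t)$. By construction,

$$\int N\,\mathrm d\xi_t\le P(t).\tag{6}$$

For $g(a)=1$ or $g(a)=a$, integrate the time derivative of $g(t-s)x(s,t)$ over the life of each individual, and then with respect to $\nu$. This gives

$$
\begin{aligned}
&\int g\,\mathrm d\xi_T+\int_{\{s\ge0,\ s+A\le T\}}g(A)x(s,s+A)\,\mathrm d\nu\\
&\qquad=\int_0^T\!\!\int\Big[g'+g\big(\Phi(N)-\Phi(P(t))\big)\Big]\mathrm d\xi_t\,\mathrm dt .
\end{aligned}\tag{7}
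$$

Fubini's theorem applies because $Z'\in L^1$ and $P\le\nu\{s\le T\}$ on $[0,T]$.

**Lemma 1.** *In every regime, $X(t)\le1$ for all $t\ge0$.*

*Proof.* Put $h(t)=\int(\Phi(N)-\Phi(P(t)))\,\mathrm d\xi_t$. This function is locally integrable, and (7) with $g=1$ gives

$$X(t_2)\le X(t_1)+\int_{t_1}^{t_2}h,\qquad t_1\le t_2 .\tag{8}$$

Whenever $X\ge1$, Jensen's inequality and (6) yield

$$h\le X\big(\Phi(P/X)-\Phi(P)\big)\le0 .$$

Suppose that $X(t_2)>1$. Since $X(0)=0$, we can define $t_*=\sup\{t\le t_2:X(t)\le1\}$. Then $h\le0$ on $(t_*,t_2)$. In (8), let $t_1$ tend to $t_*$ through times at which $X\le1$. We obtain $X(t_2)\le1$, a contradiction. ■

*Proof of Theorem 1.* For $g(a)=a$, the inner integral on the right of (7) is

$$B(t)=X+\int a\big(\Phi(N(a))-\Phi(P)\big)\,\mathrm d\xi_t .$$

Suppose that $X>0$, and put $\pi=\xi_t/X$ and $\varphi(a)=\Phi(XN(a))$. By (6) and concavity,

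$$\Phi(P)\ge\int\varphi\,\mathrm d\pi .$$

Since $\varphi$ decreases,

$$
\begin{aligned}
D&:=\int a\,\mathrm d\pi\int\varphi\,\mathrm d\pi-\int a\varphi\,\mathrm d\pi\\
&=\frac12\iint(a-a')\big(\varphi(a')-\varphi(a)\big)\,\mathrm d\pi(a)\,\mathrm d\pi(a')\ge0 .
\end{aligned}\tag{9}
$$

Consequently,

$$B\le X+X\int a\big(\Phi(N)-\Phi(XN)\big)\,\mathrm d\pi-XD .$$

By Lemma 1, $X\le1$. Using (3), the monotonicity of $\tau$ and (H3b), we get

$$a\big(\Phi(N(a))-\Phi(XN(a))\big)\le\int_{XN(a)}^{N(a)}\tau(v)\Phi'(v)\,\mathrm dv\le\log\frac1X .$$

Hence $B\le1-d$, where

$$d=(1-X+X\log X)+XD\ge0 .$$

When $X=0$, the same inequality holds with $d=1$.

For $s\ge0$, definition (5) gives $w(A)S(s,s+A)\le\lambda A\,x(s,s+A)$. The individuals with $s<0$ contribute at most $\|w\|_\infty\|p_0\|_{L^1}$ to the harvest. Therefore (7) implies

$$Y(T)+\lambda\int_0^Td(t)\,\mathrm dt\le\lambda T+\|w\|_\infty\|p_0\|_{L^1}.\tag{10}$$

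This proves the theorem. ■

## 3. Optimality of Even-Aged Rotation

We now prove the main result.

**Theorem 2.** *The supremum in (P) equals $\lambda$. More precisely:*

*(i) For every $\varepsilon>0$ there are a bounded periodic recruitment and a periodic age-independent effort with $\bar Y>\lambda-\varepsilon$. The effort takes two values, $0$ and $L=L(\varepsilon)$, and has one open season per period.*

*(ii) The supremum of $\bar Y$ over the self-renewing regimes with fertility $K\beta$ tends to $\lambda$ as $K\to\infty$.*

*(iii) For every $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. In any regime with $\bar Y\ge\lambda-\varepsilon$, outside a set of times of upper density at most $\eta$, some age interval of length $\eta$ has $\xi_t$-mass at least $1-\eta$.*

Since $X\le1$, part (iii) says that a nearly optimal population is, most of the time and in terms of relative density, nearly a single cohort on the self-thinning curve.

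*Proof.* Let $A$ be a maximizer in (5) and fix $M>0$. For a small $h>0$ consider one period $[0,A+h]$. Recruit $M$ individuals, called the crop, at the rate $M/h$ during $[0,h]$. Apply the effort

$$u(t)=\begin{cases}0,&t\in[0,A],\\ h^{-2},&t\in(A,A+h).\end{cases}\tag{11}$$

Suppose that all other individuals number at most $R$ throughout the period. We claim that the harvest of the crop tends to $w(A)N_M(A)$ as $h,R\to0$, uniformly with respect to those other individuals.

Indeed, put $y(t)=\exp(-\int_0^t\Phi(P))$. Since $P\le M+R$ and $l$ is uniformly continuous, we have $P=Mly+o(1)$ uniformly on $[h,A]$. The functions $y$ are equi-Lipschitz. Every limit of them solves

$$y'=-\Phi(Mly)y,\qquad y(0)=1,$$

and so satisfies $Mly=N_M$. Thus the size of the crop at time $A$ tends to $N_M(A)$. A member of the crop alive at that time is caught during the open season with probability at least

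$$\big(1-e^{-1/h}\big)\,e^{-h\Phi(M+R)}\,\frac{l(A+h)}{l(A-h)}\longrightarrow1 .$$

Its age at capture differs from $A$ by at most $h$. The claim follows from the continuity of $w$.

(i) Repeat this period indefinitely. The population $R_k$ at the start of the $k$-th period satisfies $R_{k+1}\le e^{-1/h}(R_k+M)$. For small $h$ we therefore have $R_k\le h$ for all large $k$. By the claim,

$$\liminf_{h\to0}\bar Y\ge\frac{w(A)N_M(A)}A .\tag{12}$$

The right-hand side tends to $\lambda$ as $M\to\infty$. Together with Theorem 1, this proves (i) and identifies the supremum.

(ii) Apply (11) only to the successive crops. Leave the initial population unharvested, and add a brood stock, recruited at the constant rate $h$ and never harvested. After time $a_\dagger$ the unharvested individuals number at most $ha_\dagger$, so (12) still holds.

This regime does not depend on $K$, and its population is bounded by some $P_1$. The right-hand side of (2) is at least

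$$e^{-a_\dagger\Phi(P_1)}\Big[h\int_0^{t\wedge a_\dagger}\beta l\,\mathrm da+\int_{t\wedge a_\dagger}^{a_\dagger}\beta(a)l(a)p_0(a-t)\,\mathrm da\Big].$$

By (H2), this expression is positive and continuous in $t$. It is constant for $t\ge a_\dagger$, so it has a positive lower bound. The recruitment is at most $h+M/h$. Hence the regime is self-renewing with fertility $K\beta$ for all large $K$, which proves (ii).

(iii) By (10), the upper time average of $d$ is at most $\varepsilon/\lambda$. It suffices to find $d_0>0$, independent of the regime, such that $d(t)\ge d_0$ whenever no interval of length $\eta$ has mass at least $1-\eta$.

If $X\le1-\eta/2$, the term $1-X+X\log X$ provides such a bound. Otherwise $X\in[1/2,1]$, and every interval of length $\eta$ misses a mass of at least $\eta/2$. It follows that

$$(\pi\otimes\pi)\{|a-a'|\ge\eta/2\}\ge\eta/2 .$$

On this set the integrand in (9) is at least

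$$\frac\eta2\,\min\Big\{\Phi\big(XN(a-\eta/4)\big)-\Phi\big(XN(a)\big):\ \tfrac12\le X\le1,\ \tfrac\eta2\le a\le a_\dagger\Big\}>0 .$$

This bounds $XD$ from below. ■

## 4. Comparison with Stationary Harvesting

In a *stationary* regime, $\nu=\mathrm ds\otimes m(\mathrm dA)$ for all past and future times, and $P$ is constant. Let $\lambda_s$ be the supremum of the yields of these regimes. It bounds the maximum sustainable yield for every fertility. Put

$$c_*=\max_{x>0}\frac{x^2}{e^x-1}=0.6476\ldots$$

**Theorem 3.** *If $\Phi(P)=P^\theta$ with $0<\theta\le1$, then*

$$\lambda_s\le\theta^{-1}e^{1-1/\theta}c_*\lambda\le c_*\lambda .$$

*For $\theta=1$ we have $\lambda/e\le\lambda_s\le c_*\lambda$, and neither constant can be improved.*

*Proof.* Put $\rho=P^\theta$ and $E_A(\rho)=\int_0^Al(a)e^{-\rho a}\,\mathrm da$. A stationary regime satisfies $P=\int E_A(\rho)\,m(\mathrm dA)$, and its yield is $\int w(A)l(A)e^{-\rho A}\,m(\mathrm dA)$. Point masses $m$ are allowed, so

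$$\lambda_s=\sup_{A,\rho}\frac{\rho^{1/\theta}w(A)l(A)e^{-\rho A}}{E_A(\rho)}
=\sup_{A,\rho}\frac{w(A)N(A)}A\,r(A,\rho),\tag{13}$$

where, by (4),

$$r(A,\rho)=\frac{Ae^{-\rho A}}{E_A(\rho)}\Big(\theta\rho\int_0^Al^\theta\Big)^{1/\theta}.$$

Let $\bar l$ be the mean of $l$ on $[0,A]$ and let $x=\rho A$. Jensen's inequality gives $\int_0^Al^\theta\le A\bar l^{\,\theta}$. Chebyshev's inequality for two nonincreasing functions gives $E_A(\rho)\ge\bar l(1-e^{-x})/\rho$. With $k=1/\theta\ge1$ and $v=\theta x$, we obtain

$$r\le\frac{(\theta x)^{1/\theta}x}{e^x-1}=(ve^{-v})^k\frac{kv}{1-e^{-kv}}\le ke^{1-k}\frac{v^2}{e^v-1}.\tag{14}$$

This proves the upper bounds.

Now let $\theta=1$. Since $E_A(\rho)\le\int_0^Al$, we have $r(A,1/A)\ge1/e$, which gives the lower bound.

If $\mu=0$ on an interval starting at $0$ and containing the support of $w$, then $r=x^2/(e^x-1)$ there. In this case $\lambda_s=c_*\lambda$. If instead $a_\dagger=3$, $w$ is supported in $[1,2]$ and $\mu$ equals a constant $\mu_0$ on $[0,2]$, then

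$$r\le xe^{-x}(1+\rho/\mu_0)\le e^{-1}+4e^{-2}/\mu_0,\qquad A\in[1,2].$$

Hence $\lambda_s/\lambda\to1/e$ as $\mu_0\to\infty$. ■

For these laws, Theorems 2 and 3 show that a sufficiently fertile population can yield at least 54% more than its maximum sustainable yield. A modest fertility already suffices for a strict gain.

**Theorem 4.** *Let $\Phi(P)=P$. The supremum in (13) is attained at some $(A,\rho)$. If $\int_0^A\beta l\,\mathrm da\ge5$, then $\lambda_s$ is the best yield of a stationary self-renewing regime, and some self-renewing regime starting from $p_0$ has $\bar Y>\lambda_s$.*

*Proof.* Attainment follows from (14), (H4) and $N(a_\dagger)=0$. Differentiating (13) in $\rho$ gives $1/\rho=A-\bar a$, where $\bar a$ is the mean age for the weight $le^{-\rho a}$ on $[0,A]$. Since $l$ is nonincreasing, we have, with $x=\rho A$,

$$\bar a\le\frac1\rho-\frac A{e^x-1}.$$

Hence $x\le2(1-e^{-x})$, and so $x<1.6<\log5$. It follows that

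$$\int_0^A\beta le^{-\rho a}\,\mathrm da>1 .\tag{15}$$

Thus the maximizing stationary regime is self-renewing.

Let $n(t)=e^{\rho t}(1+\varepsilon\cos\omega t)$, where $0<\varepsilon<1$ and $\omega A$ is a positive multiple of $2\pi$. Leave the initial population unharvested. Recruit at the rate $b=\sigma n/z$, where $\sigma>0$ and $z(t)=\exp\int_0^tP$, and harvest every recruit at age $A$. The function $z$ is determined by $z(0)=1$ and

$$z'(t)=\sigma\int_0^{t\wedge A}l(a)n(t-a)\,\mathrm da+\int_{t\wedge a_\dagger}^{a_\dagger}\frac{l(a)}{l(a-t)}\,p_0(a-t)\,\mathrm da .$$

By (15), we can choose $A'<A$ with $\int_0^{A'}\beta le^{-\rho a}\,\mathrm da>1$ and $\int_{A'}^A\beta>0$. If $\varepsilon$ is small, the offspring of the recruits suffice for (2) when $t\ge A'$. On $[0,A']$, the birth rate due to the initial population, multiplied by $z$, has a positive lower bound independent of $\sigma$. So (2) holds there too if $\sigma$ is small.

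For $t\ge a_\dagger$,

$$z(t)=\text{const}+\frac{\sigma E_A(\rho)}\rho e^{\rho t}\big(1+\varepsilon\operatorname{Re}(\zeta e^{i\omega t})\big),\qquad
\zeta=\frac{\rho E_A(\rho+i\omega)}{(\rho+i\omega)E_A(\rho)} .$$

The harvest rate $\sigma w(A)l(A)n(t-A)/z(t)$ is therefore asymptotic to

$$\lambda_s\,\frac{1+\varepsilon\cos\omega t}{1+\varepsilon\operatorname{Re}(\zeta e^{i\omega t})}.$$

Taking the mean over a period, we find

$$\bar Y=\lambda_s\Big[1+\frac{\varepsilon^2}2\big(|\zeta|^2-\operatorname{Re}\zeta\big)+O(\varepsilon^3)\Big].$$

An integration by parts and the Riemann–Lebesgue lemma show that, as $\omega\to\infty$ through the allowed values,

$$\omega^2\zeta\to-\frac{\rho\,(1-l(A)e^{-\rho A})}{E_A(\rho)}<0 .$$

Fix $\omega$ with $\operatorname{Re}\zeta<0$ and then take $\varepsilon$ small. This gives $\bar Y>\lambda_s$. ■

**Remark 1.** For power laws, $\theta=1$ is the exact limit of Theorem 1. Formulas (4) and (13) remain valid for $\theta>1$. In the last example in the proof of Theorem 3, we then have $r(A,1/A)\ge c\mu_0^{1-1/\theta}$ for $A\in[1,2]$ and $\mu_0\ge1$, with $c>0$ depending only on $\theta$. Hence $\lambda_s>\lambda$ for large $\mu_0$.

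**Remark 2.** Given (H3a), condition (H3b) is necessary for Theorem 1 to hold for all life spans, mortalities and prices. Suppose that it fails at $P_1$, and put $A=\tau(P_1)$. Take $\mu=0$ on $[0,A+1]$, so that $N(A)=P_1$. Choose $w\le a/N(a)$ satisfying (H4), with equality near $A$. Then $\lambda=1$.

Thin a cohort on the self-thinning curve to the fraction $X_0$ at age $A$, and harvest the rest at age $A+h$. The total return equals $A$ at $h=0$, and its derivative in $h$ there is

$$X_0+AX_0\big(\Phi(P_1)-\Phi(X_0P_1)\big).$$

This exceeds $1$ for $X_0$ slightly below $1$, because $AP_1\Phi'(P_1)>1$. So the return exceeds $A+h$ for small $h$. The same is true for a large finite cohort, and repeating the cycle gives $\bar Y>1$.

## 5. Discounting and Mixtures of Species

In this section $\Phi(P)=P$ and the habitat is initially empty. We allow finitely many species. Species $j$ has a mortality satisfying (H1), a survival function $l_j$, a continuous price $w_j\ge0$ and a continuous crowding weight $\kappa_j>0$ on $[0,a_\dagger]$. The common crowding mortality is $P=\sum_j\int\kappa_jp_j\,\mathrm da$. Regimes are defined as before, with $j$ included in the label.

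For a discount rate $\delta\ge0$, let $Y_\delta(T)$ be the harvest weighted by $e^{-\delta t}$. Put

$$\alpha(a)=\int_0^ae^{-\delta v}\,\mathrm dv,\qquad \Lambda_j(a)=\int_0^a\kappa_jl_j,\qquad
\lambda_\delta=\max_j\sup_A\frac{e^{-\delta A}w_j(A)l_j(A)}{\alpha(A)\Lambda_j(A)},$$

and assume that $\lambda_\delta$ is finite.

**Theorem 5.** *If every ratio $\Lambda_j/\alpha$ is nonincreasing, then*

$$Y_\delta(T)\le\lambda_\delta\,\alpha(T)\tag{16}$$

*for all regimes and all $T$. With free recruitment, the supremum of the long-run yield for $\delta=0$ is $\lambda_0$, and for $\delta>0$*

$$\sup Y_\delta(\infty)=\max_j\sup_A\frac{w_j(A)l_j(A)}{\Lambda_j(A)\,(e^{\delta A}-1)}.$$

*Both suprema are approached by even-aged rotations of one species. Conversely, for a single species whose ratio $\Lambda/\alpha$ is not nonincreasing, (16) fails for some price.*

The monotonicity condition holds, for example, if $\kappa_j=1$ and $\mu_j\ge\delta$. The proof rests on an inequality for intervals.

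**Lemma 2.** *Let $n$ be a $\sigma$-finite measure on the intervals $I=[r_0,r_1]\subset[0,R]$, and suppose that*
$$G(r)=1+\int|I\cap[0,r]|\,\mathrm dn$$
*is finite at $R$. Then*
$$\int\frac{|I|^2}{G(r_1)}\,\mathrm dn\le R .$$

*Proof.* The function $G$ is absolutely continuous, and $G'(r)=n\{I:r\in I\}$ a.e. For each interval, completing the square gives

$$\frac{|I|^2}{G(r_1)}=\int_I\Big[\frac{2(r-r_0)}G-\frac{(r-r_0)^2G'}{G^2}\Big]\mathrm dr\le\int_I\frac{\mathrm dr}{G'(r)} .$$

By Tonelli's theorem, the integral of the right-hand side with respect to $n$ is $|\{G'>0\}|\le R$. ■

*Proof of Theorem 5.* The function $z(t)=\exp\int_0^tP$ satisfies

$$z(t)=1+\int\Lambda_j\big((t-s)_+\wedge A\big)\,z(s)\,\mathrm d\nu .$$

To each label with $A>0$ and $s+A\le T$, assign the interval $I=[\alpha(s),\alpha(s+A)]$, whose length is $e^{-\delta s}\alpha(A)$. Let $n$ be the image of the measure $\Lambda_j(A)z(s)|I|^{-1}\nu$. For $s\le t\le s+A$, the monotonicity condition gives

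$$\frac{\Lambda_j(t-s)}{\Lambda_j(A)}\ge\frac{\alpha(t-s)}{\alpha(A)}=\frac{|I\cap[0,\alpha(t)]|}{|I|}.$$

Hence $z(t)\ge G(\alpha(t))$. By Lemma 2,

$$Y_\delta(T)=\int_{\{s+A\le T\}}e^{-\delta(s+A)}w_j(A)l_j(A)\frac{z(s)}{z(s+A)}\,\mathrm d\nu
\le\lambda_\delta\int\frac{|I|^2}{G(r_1)}\,\mathrm dn\le\lambda_\delta\alpha(T).$$

Labels with $A=0$ contribute nothing, since $\lambda_\delta<\infty$ forces $w_j(0)=0$.

Next, recruit $M$ individuals of species $j$ at each of the times $0,A,2A,\dots$, and harvest them at age $A$. Each crop is worth $w_j(A)l_j(A)/(M^{-1}+\Lambda_j(A))$. Letting $M\to\infty$ gives both suprema.

For the converse, choose $0<A_1<A_2<a_\dagger$ with $\Lambda(A_1)/\alpha(A_1)<\Lambda(A_2)/\alpha(A_2)$. Let $w=\chi e^{\delta a}\alpha\Lambda/l$, where $\chi$ is continuous with compact support in $(0,a_\dagger)$, $0\le\chi\le1$, and $\chi(A_1)=\chi(A_2)=1$. Then $\lambda_\delta=1$. Recruit $M$ individuals at time $0$, and harvest a fraction $f$ at age $A_1$ and the rest at age $A_2$. As $M\to\infty$,

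$$Y_\delta(A_2)\to\alpha(A_2)+f\Big[\alpha(A_1)-\frac{\alpha(A_2)\Lambda(A_1)}{f\Lambda(A_1)+(1-f)\Lambda(A_2)}\Big].$$

The bracket is positive for small $f$, so (16) fails. ■

**Remark 3.** Rotation can also be optimal when recruits are costly. Take one species with $\kappa=1$, $w(0)=0$ and $\delta=0$, and charge $c\in(0,\max w)$ per recruit. Put

$$\lambda^c=\max_A\frac{\big(\sqrt{w(A)}-\sqrt c\big)_+^2}{A^2},\qquad V(a)=\big(\sqrt c+a\sqrt{\lambda^c}\big)^2\ge w(a).$$

Since $V(0)=c$ and $V'-PV\le\lambda^c/P$, each label satisfies

$$w(A)S(s,s+A)-c\le\lambda^c\int_s^{s+A}\frac{S(s,t)}{P(t)}\,\mathrm dt .$$

Integration over the labels with $s+A\le T$ bounds the profit up to time $T$ by $\lambda^cT$. If $\mu=0$ on $[0,A]$ for a maximizing $A$, the rotation of length $A$ with $M=\sqrt{\lambda^c/c}$ attains the long-run profit $\lambda^c$.

## 6. Conclusion

Under (H1)–(H4) and with free recruitment, no combination of thinning, overlapping generations and age selection yields more in the long run than the value (5). That value is approached by repeatedly growing one dense cohort and removing it with an age-independent bang-bang effort. For the logistic law, the best stationary harvest yields between 36.7% and 64.8% of it.

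For a self-renewing population with a fixed fertility, we have obtained the bound (5), its sharpness at high fertility and, in the logistic case, an explicit condition under which stationary harvesting is not optimal. We have not determined the exact optimum at a fixed fertility, nor the optimum when both a recruitment cost and a general natural mortality are present.
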